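# Constant-Depth Count-Sketch Momentum Can Diverge Even at Linear Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Storing an optimizer's momentum in a Count-Sketch saves memory in large embedding and softmax layers. Spring, Kyrillidis, Mohan and Shrivastava proposed this method, but their convergence theorem covers only the case without momentum. We show that the method can diverge when momentum is switched on.

Fix a momentum coefficient $\gamma\in(0,1)$ and an odd depth of at least three. For $n$ parameters and any width between a large constant and a small constant times $n$, we construct a smooth, separable convex problem with i.i.d. samples and bounded, unbiased gradients. The problem is chosen before the fully random hash functions. With high probability, the loss tends to infinity under each non-increasing, non-summable learning-rate schedule. After rescaling the loss, the same holds for Count-Sketch Adam.

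The order of the width is tight. On smooth separable problems with bounded gradients, a width that is a large multiple of $n$ gives the $O(T^{-1/2})$ stationarity rate with probability 0.99. Replacing the median by the mean gives this rate at every width.

Finally, we study a full-gradient variant with any fixed linear sketch whose decoder recovers 1-sparse vectors. When the objective may depend on the sketch, the exact threshold for convergence is $(\gamma/(2-\gamma))^2n$ counters.

## 1 Introduction

Language and recommendation models keep many of their parameters in tables indexed by words, features or classes. Each training example touches only a few rows. Nevertheless, Momentum and Adam store auxiliary variables for every row, and these can occupy more memory than the table itself.

Spring et al. [1] place the auxiliary variables in sketches. The second moment goes into a Count-Min Sketch, and the momentum goes into a signed Count-Sketch that is read with a median. They report that depths of three to five work well. Their theorem, however, sets Adam's momentum coefficient $\beta_1$ to zero, so it never involves the signed sketch.

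The natural way to improve their result is to prove convergence with momentum. This looks plausible, because the current gradient passes through their algorithm exactly and the median estimate of a fixed vector is unbiased. We know of no earlier proof or disproof.

We show that this improvement is impossible at constant depth. The cause is the property that motivates the sketch: it remembers large values and forgets small ones. Rare large gradients therefore receive momentum, while frequent small ones do not. Mean-zero noise becomes a drift that no reduction of the learning rate removes.

For each fixed odd depth $v\ge3$, our example diverges at **all widths from a constant up to a constant fraction of $n$**, and the linear order is optimal. Its constants are very large. For a full-gradient variant with sketch-dependent objectives, we obtain an exact constant. At $\gamma=0.9$, a linear sketch that recovers 1-sparse vectors must keep about **67%** of the buffer.

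## 2 Count-Sketch and Sparse Gradient Setting

A Count-Sketch [2] is an array $S$ with $v$ rows and $w$ columns. We call $v$ the depth and $w$ the width. In row $j$, item $i\in[n]$ has a cell $(j,h_j(i))$ and a sign $s_j(i)$. All hash values and signs are independent and uniform, and they are drawn once.

Let $a_i\in\mathbb R^{vw}$ contain the signs of item $i$ in its cells and zeros elsewhere. Let $A$ be the matrix with columns $a_i$.

**Operations:** UPDATE$(i,\Delta)$ adds $\Delta a_i$ to $S$. QUERY$(i)$ returns the median of the $v$ numbers $s_j(i)S_{j,h_j(i)}$.

**Sparse Gradients:** We minimize $f(x)=\sum_i\pi_if_i(x_i)$, where $\pi$ is a probability vector with positive entries. Step $t$ draws an independent pair $(i_t,\xi_t)$ with $i_t\sim\pi$, $\xi_t$ bounded and $\mathbb E[\xi_t\mid i_t]=0$. The optimizer receives
$$g_t=f'_{i_t}(x_{t,i_t})+\xi_t .$$
Thus $g_te_{i_t}$ is an unbiased estimate of $\nabla f(x_t)$. We call the problem *regular* if every $f_i$ is bounded below and has a bounded, Lipschitz derivative.

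## 3 Intuition

This section is informal, and the proofs do not rely on it.

**The Median Creates Friction:** To decay an item's momentum, the optimizer subtracts a fraction of the item's median from all of its cells. Suppose one cell holds a large value. Another item that shares this cell sees an outlier, which its median mostly ignores. On average, that item removes a constant *amount* from the cell, however large the value is. A mean would remove a constant *fraction*.

**Friction Creates Bias:** Consider a rare item whose gradient is usually $-\mu$ and occasionally $M\gg\mu$, with mean zero. Between visits, friction erases a value of size $\mu$ but barely changes one of size $M$. The large gradients are amplified by $1/(1-\gamma)$, while the small ones are applied only once. They no longer cancel.

**The Difficulty:** The same hash functions are used forever, so the counters become correlated with them. The counters also have no a priori bound. We handle the correlation with an estimate that holds for all sketch states at once. We then show that very large reads carry too little mass to cancel the bias.

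## 4 Count-Sketch Optimizers

We study Algorithm 2 of [1] with one parameter per item. Write $\theta=1-\gamma$ and start from $S_0=0$.

> **Count-Sketch Momentum** (item $i_t$, gradient $g_t$)
>
> 1. $z_t\leftarrow$ QUERY$(i_t)$
> 2. UPDATE$(i_t,\ g_t-\theta z_t)$
> 3. $x_{t+1}\leftarrow x_t-\eta_t\,\mathrm{QUERY}(i_t)\,e_{i_t}$

The update shifts all $v$ signed values equally, so the second query returns exactly $\gamma z_t+g_t$.

Count-Sketch Adam [1, Algorithm 4] with $\beta_1=\gamma$ uses the first moment $\theta(\gamma z_t+g_t)$. It also reads the minimum $\nu_t$ of the item's cells in a separate unsigned sketch, and adds $(1-\beta_2)(g_t^2-\nu_t)$ to those cells. It then takes the usual bias-corrected Adam step with stabilizer $\epsilon_0>0$.

**The Hard Instance:** The first $\lceil\varepsilon w\rceil$ items are *probes*, and the rest are *background* items.

- Each probe has $\pi_i=1/(Kw)$. Its noise is $M$ with probability $p=\mu/(M+\mu)$, and $-\mu$ otherwise.
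- The background items share the remaining probability equally. Their noise is a uniform sign.
- Every item has $f_i(u)=\delta\sqrt{1+u^2}$.

This problem is regular and strictly convex, with minimizer $0$. It does not depend on the hash functions or the learning rates.

## 5 Theoretical Analysis

**Theorem 5.1.** *Fix an odd $v\ge3$ and $\gamma\in(0,1)$. There are positive constants $\mu,K,M,\varepsilon,\delta,c_0,C_0$, depending only on $v$ and $\gamma$, with the following property. Let $C_0\le w\le n/C_0$. With probability at least $1-2e^{-c_0w}$, the hash functions are such that the following hold on the hard instance, from every $x_0$.*

*(a) For each non-increasing schedule with $\sum_t\eta_t=\infty$, Count-Sketch Momentum has $f(x_t)\to\infty$ almost surely.*

*(b) For each horizon $T$ and constant learning rate $\eta>0$,*
$$\Pr\big[\|x_T-x_0\|_1<c_0\eta T\big]\le e^{-bT}/b,$$
*where $b>0$ does not depend on $\eta$, $T$ or $x_0$.*

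*(c) For every $\beta_2\in[0,1)$ and $\epsilon_0>0$, part (a) holds for Count-Sketch Adam after the losses and the noise are multiplied by a sufficiently small positive constant.*

All proofs are in the Appendix. The next theorem shows that both the limit on the width and the median are needed.

**Theorem 5.2.** *On any regular problem, Count-Sketch Momentum with constant learning rate $\eta$ satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2=O\Big(\frac1{\eta T}+\eta\Big)$$
*in each of these cases:*

*(a) $v\ge3$ is odd and $w\ge2vn$, with probability at least $1-2(vn/w)^2$ over the hash functions;*

*(b) QUERY returns the mean, for any depth, width and hash functions.*

*The hidden constant may depend on the problem, $x_0$, $\gamma$ and the sketch, but not on $\eta$ or $T$.*

Uncompressed sparse momentum is case (b) with one collision-free row.

One may hope that a different sketch could both identify large entries and converge. Let $A\in\mathbb R^{m\times n}$ now be any matrix, and let $\mathcal D:\mathbb R^m\to\mathbb R^n$ be any decoder. Consider the full-gradient variant that reads all items before writing:
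$$S_{t+1}=S_t+A\big(\nabla f(x_t)-\theta\mathcal D(S_t)\big),\qquad x_{t+1}=x_t-\eta\big(\nabla f(x_t)+\gamma\mathcal D(S_t)\big),\tag{1}$$
with $S_0=0$. Call the pair *1-sparse exact* if $\mathcal D(sAe_i)=se_i$ for all $s\in\mathbb R$ and $i\in[n]$.

**Theorem 5.3.** *Let $\gamma\in(0,1)$ and $m_*=\big(\frac{\gamma}{2-\gamma}\big)^2n$.*

*(a) If $m<m_*$, then for every 1-sparse exact pair there is a convex quadratic on which (1) has unbounded loss, for every $\eta>0$ and every non-optimal $x_0$.*

*(b) If $m_*<m<n$ and $m\ge3$, there is a 1-sparse exact pair for which (1) satisfies $\sum_t\|\nabla f(x_t)\|^2<\infty$ on every $L$-smooth function that is bounded below, whenever $\eta L$ is sufficiently small.*

**Discussion:** With $\eta=T^{-1/2}$, SGD and uncompressed momentum reach average squared gradient norm $O(T^{-1/2})$ on the hard instance. The sketched method, started at the minimizer, ends at distance $\Omega(\sqrt T)$ from it. This does not contradict the theorem in [1], which assumes $\beta_1=0$ and allows an error of the order of the noise variance.

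Theorem 5.1 has two main restrictions. The depth is fixed, and the proof makes $C_0$ and $1/\delta$ enormous. It therefore does not predict failure at the fivefold compression used for the large language models in [1]. Theorem 5.3 has an exact constant and allows any depth, but it concerns the variant (1), and its objective depends on the sketch.

## 6 Related Work

**Compressed Optimizers:** The closest work is [1]. SM3 [3] and Sketchy [4] have guarantees for compressed second-moment information. FetchSGD [5] keeps momentum in a Count-Sketch, but it decays the whole sketch by a scalar, and its analysis assumes heavy coordinates along the trajectory. Everett and Paquette [6] study momentum under sparse updates, without a sketch. None of [3–6] analyzes the query-and-subtract recursion of Section 4.

**Counterexamples:** We borrow the use of rare large and frequent small gradients from Reddi, Kale and Kumar [7]. Karimireddy et al. [8] use a similar pattern against signSGD. Those optimizers normalize the gradient and so underweight the large values. Here the large values are overweighted, and the bias arises only through collisions between items.

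**Adaptive Inputs:** Hardt and Woodruff [9] and Cohen et al. [10] break sketches by learning about their randomness from earlier answers. Theorem 5.3(a) likewise uses the kernel of a known sketch. Theorem 5.1 needs no such knowledge: its drift is produced by i.i.d. noise.

**Proof Tools:** The $\ell_1$ decrease in Lemma A.1 is the principle behind Sequential Sparse Matching Pursuit [11]. We also use Lindley's queue recursion [12], standard drift arguments, and virtual iterates as in [13].

| Method | Sketch size | Objective | Outcome |
|---|---|---|---|
| Median, fixed odd $v\ge3$ | $C_0\le w\le n/C_0$ | Regular, fixed in advance | Diverges with high probability |
| Median, odd $v\ge3$ | $w\ge15vn$ | Any regular problem | $O(T^{-1/2})$ with probability 0.99 |
| Mean | Any | Any regular problem | $O(T^{-1/2})$ |
| Variant (1), 1-sparse exact | $m<m_*$ | Sketch-dependent quadratic | Diverges |

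## 7 Conclusion and Future Work

A constant-depth median sketch gives different amounts of momentum to gradients of different sizes. This can cause divergence at widths up to a constant fraction of the number of items. On regular problems, reading the sketch with a mean removes the effect.

We ran no experiments, and the size of the bias in real training remains to be measured. It is also open to find the best constant in Theorem 5.1 and to treat depths that grow with $n$.

## References

[1] R. Spring, A. Kyrillidis, V. Mohan, A. Shrivastava. Compressing Gradient Optimizers via Count-Sketches. arXiv:1902.00179, 2019.

[2] M. Charikar, K. Chen, M. Farach-Colton. Finding Frequent Items in Data Streams. ICALP 2002.

[3] R. Anil, V. Gupta, T. Koren, Y. Singer. Memory-Efficient Adaptive Optimization. arXiv:1901.11150, 2019.

[4] V. Feinberg, X. Chen, Y. J. Sun, R. Anil, E. Hazan. Sketchy: Memory-efficient Adaptive Regularization with Frequent Directions. arXiv:2302.03764, 2023.

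[5] D. Rothchild et al. FetchSGD: Communication-Efficient Federated Learning with Sketching. ICML 2020.

[6] K. Everett, E. Paquette. Dynamics of Stochastic Momentum with Sparse Updates in High Dimensions. arXiv:2605.28961, 2026.

[7] S. Reddi, S. Kale, S. Kumar. On the Convergence of Adam and Beyond. ICLR 2018.

[8] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error Feedback Fixes SignSGD and other Gradient Compression Schemes. ICML 2019.

[9] M. Hardt, D. Woodruff. How Robust are Linear Sketches to Adaptive Inputs? STOC 2013.

[10] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, M. Shechner, U. Stemmer. On the Robustness of CountSketch to Adaptive Inputs. arXiv:2202.13736, 2022.

[11] R. Berinde, P. Indyk. Sequential Sparse Matching Pursuit. Allerton 2009.

[12] D. V. Lindley. The Theory of Queues with a Single Server. Proc. Cambridge Philos. Soc., 1952.

[13] S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with Memory. NeurIPS 2018.

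## A Appendix: Divergence

**Notation:** Write $v=2k-1$ and $\varphi=16^{1-v}$. Let $[u]_r$ be $u$ clipped to $[-r,r]$. The positive constants $c,C$ depend only on $v$ and $\gamma$. Let $\langle X\rangle=\frac1T\sum_{t<T}X_t$, and let $\mathbb E_t$ condition on the hash functions and the past.

An inequality containing $o(1)$ has the following meaning. Fix all other parameters and any tolerance. If $\delta$ is small and $w$ and $n/w$ are large, the inequality holds with that tolerance, except with probability $e^{-bT}/b$ over the samples. Here $b$ may also depend on $w$. Nothing depends on $x_0$ or the learning rates.

By Azuma's inequality, $\langle X\rangle=\langle\mathbb E_tX\rangle+o(1)$ for bounded $X_t$. In particular, a nonnegative potential $V$ with bounded increments and bounded initial value has average drift $\langle\mathbb E_t\Delta V\rangle\ge-o(1)$.

**Assumptions:**

1. We have $1\le\mu\le\min(K,M)$, $\delta\le1$, $\varepsilon\le1/(40v)$ and $1/\varepsilon\le w\le n/2$. Thus there are at most $2\varepsilon w$ probes, and a step samples a probe with probability at most $1/20$.
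2. The difference $g_t-\xi_t$ is determined by the past and $i_t$, and has magnitude at most $\delta$. The lemmas use nothing else about the iterates.
3. The hash functions satisfy Lemma A.2, with parameters that cover its finitely many uses below.

A probe is *isolated* if it shares no cell with another probe. Let $\mathcal G$ be the set of isolated probes. For $i\in\mathcal G$, let $Q_i$ be the exact momentum of the large gradients alone. It starts at zero, and each visit to $i$ sets
$$Q_i\leftarrow\gamma Q_i+M\mathbf 1\{\xi_t=M\}.$$
Hence $0\le Q_i\le M/\theta$. Let $I_t=\mathbf 1\{i_t\in\mathcal G\}$. Using values from before step $t$, put $y_t=z_t-Q_{i_t}$ if $I_t=1$, and $y_t=0$ otherwise. Finally, define
$$N_R=\frac{\#\{\text{cells of magnitude at least }R\}}{w},\qquad \operatorname{tail}(R)=\langle|z|\mathbf 1\{|z|>R\}\rangle+\langle N_R\rangle .$$

### Proof of Theorem 5.1

Let $\lambda\le\theta\varphi/8$ be small. With $R(\cdot)$ from Lemma A.4(a), set
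$$R_1=R(\lambda^2),\quad \mu=\frac{R_1^2}{\lambda},\quad K=\frac\mu\lambda,\quad \varepsilon=\frac{\lambda^2}\mu,\quad \tau=R(\varepsilon),\quad M=\frac{\tau\mu^2}{\lambda^4}.\tag{2}$$

Take $R\ge M/\theta$ from Lemma A.4(b). Since $Q_i\le R$,
$$|y|\le\min(|y|,2R)+2|z|\mathbf 1\{|z|>R\}.$$
Lemmas A.4(b) and A.5 therefore give $\langle|y|\rangle\le C\varepsilon\lambda^2+o(1)$.

We have $|\mathcal G|\ge\varepsilon w/2$ and $pM\ge\mu/2$. Summing the updates of the $Q_i$ gives
$$\theta\langle IQ_{i_t}\rangle=\frac{|\mathcal G|pM}{Kw}+o(1)\ge\frac{\varepsilon\lambda}4-o(1).$$
Also $\langle Ig\rangle=o(1)$. Consequently,
$$\langle I(\gamma z+g)\rangle\ \ge\ \langle I(\gamma Q_{i_t}+g)\rangle-\langle|y|\rangle\ \ge\ \frac{\gamma\varepsilon\lambda}4-C\varepsilon\lambda^2-o(1).\tag{3}$$

Fix $\lambda$ small enough, and then fix $\delta$ and $C_0$, so that the right side is at least $\gamma\varepsilon\lambda/8$. Put $c_0=\min(\gamma\varepsilon\lambda/8,\varepsilon^2)$. Part (b) follows from
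$$\sum_{i\in\mathcal G}(x_{0,i}-x_{T,i})=\sum_{t<T}\eta_tI_t(\gamma z_t+g_t).\tag{4}$$

For (a), the Borel–Cantelli lemma gives an almost surely finite $B\ge0$ such that $\sum_{t<T}I_t(\gamma z_t+g_t)\ge c_0T-B$ for all $T$. Summation by parts bounds (4) below by $c_0\sum_{t<T}\eta_t-\eta_0B$. Thus $\|x_T\|_1\to\infty$, and so $f(x_T)\to\infty$.

For (c), multiplying the gradients by $s$ is equivalent to replacing $\epsilon_0$ by $\epsilon_1=\epsilon_0/s$. Let $G=M+1$, which bounds $|g_t|$. The Count-Min cells stay nonnegative, and each row sums to $(1-\beta_2)\sum_t(g_t^2-\nu_t)$. Hence the updated estimate $\nu_t'=\beta_2\nu_t+(1-\beta_2)g_t^2$ satisfies $\langle\nu'\rangle\le G^2$.

Apart from bias correction, Adam multiplies the momentum step by $(\theta/\epsilon_1)\omega_t$, where
$$\omega_t=\frac{\epsilon_1}{\sqrt{\nu'_t}+\epsilon_1}\in(0,1],\qquad\langle1-\omega\rangle\le G/\epsilon_1 .$$
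Inserting $\omega_t$ in (3) lowers the bound by at most $(M/\theta+G)G/\epsilon_1$. This is below $c_0/2$ for small $s$. The bias corrections tend to one geometrically and $|z_t|=O(t)$ by Lemma A.1, so they change the partial sums by $O(1)$. The proof of (a) now applies. ∎

### Lemmas

**Lemma A.1.** *We have $\|S_{t+1}\|_1\le\|S_t\|_1-\theta|z_t|+v|g_t|$. Consequently $\langle|z|\rangle\le C+o(1)$.*

*Proof.* At least $k$ of the item's signed values have the sign of $z_t$ and magnitude at least $|z_t|$. Subtracting $\theta z_t$ lowers each of these magnitudes by $\theta|z_t|$. It raises each of the other $k-1$ by at most that amount. Adding $g_t$ costs at most $v|g_t|$. Now sum over $t$ and use $\mathbb E_t|g_t|\le2+6\varepsilon\mu/K\le3$. ∎

A *fresh item* is a hypothetical item with newly drawn cells and signs.

**Lemma A.2.** *Fix an integer $\Lambda\ge1$ and $\zeta>0$. If $n/w$ is large enough in terms of $\Lambda,\zeta,v$, then the following hold with probability at least $1-2e^{-\varepsilon^2w}$.*

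*(a) At most $16v\varepsilon^2w$ probes are not isolated.*

*(b) Label the cells by arbitrary points of $[-\Lambda,\Lambda]^\Lambda$. Let $F$ be any function of an item's $v$ labels and $v$ signs that is bounded by $\Lambda$ and $\Lambda$-Lipschitz in the labels. Then the average of $F$ over the background items is within $\zeta$ of its expectation for a fresh item.*

*Proof.* (a) Reveal the probes' hash values one at a time. There are at most $2v\varepsilon w$ of them, and each lands on an occupied cell with conditional probability at most $2\varepsilon$. By Chernoff's bound, at most $8v\varepsilon^2w$ do so, except with probability $e^{-\varepsilon^2w}$. The number of non-isolated probes is at most twice this count.

(b) Round the labels to a grid of $G_0=G_0(\Lambda,\zeta,v)$ points, changing $F$ by at most $\zeta/4$. There are $G_0^{vw}$ rounded labelings and $2^{(2G_0)^v}$ sets of label-and-sign patterns. Fix a labeling and a set. By Hoeffding's inequality, the frequency of the set among the background items is within $\zeta/(4\Lambda)$ of its fresh probability, except with probability $2e^{-n\zeta^2/(16\Lambda^2)}$. For large $n/w$, the union bound is at most $e^{-w}$. Outside this event, the two expectations of the rounded $F$ differ by at most $\zeta/2$. ∎

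Part (b) holds for all labelings at once, so the labels may depend on the hash functions and the history. We use clipped counters, bounded auxiliary variables, probe signs and indicators as labels. Since clipping commutes with the median, clipped medians are Lipschitz functions of these labels.

For the sampled item $i$, let $\iota_j$ be its cell in row $j$. Let $L_j\le U_j$ be the two middle values among the $v-1$ numbers $s_j(i)s_l(i)S_{\iota_l}$ with $l\ne j$. Let $\kappa_j$ be the projection onto $[L_j,U_j]$. Then $s_j(i)z=\kappa_j(S_{\iota_j})$, and the cell is updated by
$$u\ \mapsto\ u-\theta\kappa_j(u)+s_j(i)g.\tag{5}$$
This map is nondecreasing and 1-Lipschitz. Moreover, $|\kappa_j(0)|\le|z|$, because $\kappa_j(0)$ is the point of $[L_j,U_j]$ nearest to zero.

**Lemma A.3 (Friction).** *For a fresh item, $\kappa_j$ is independent of $\iota_j$. For every $r\ge1$, the function $u\mapsto\mathbb E[\kappa_j(u)]_r$ is odd and nondecreasing. On all but an $o(1)$ fraction of the steps, $\mathbb E[\kappa_j(1)]_r\ge\varphi$ for every $j$.*

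*Proof.* The first two claims follow from the independence of the rows and the symmetry of the signs.

Let $n_j$ count the cells of magnitude at least 1 in row $j$. A background item hits such a cell with probability at most $n_j/w+1/20$, by Lemma A.2. The two possible new values of the hit cell differ by 2, so it has magnitude at least 1 afterwards with probability at least $1/2$. Thus, when $n_j\le w/4$,
$$\mathbb E_t\Delta n_j\ge\tfrac{19}{20}\cdot\tfrac15-\tfrac1{20}\ge\tfrac1{10}.$$
The drift of $(w/4-n_j)_+^2$ is therefore at most $1-(w/4-n_j)_+/5$. It follows that $n_j<w/8$ on at most a fraction $40/w+o(1)$ of the steps.

Suppose every $n_l\ge w/8$. With probability at least $\varphi$, half of the other $v-1$ signed values are at least $1$ and half are at most $-1$. In that event, $\kappa_j(1)=1$ and $\kappa_j(0)=0$. The claim follows by monotonicity, since $\mathbb E[\kappa_j(0)]_r=0$. ∎

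**Lemma A.4 (Large values).**

*(a) For each $\alpha>0$ there is $R(\alpha)\ge1$, depending only on $\alpha,v,\gamma$, such that $\operatorname{tail}(R(\alpha))\le\alpha+C\varepsilon+o(1)$.*

*(b) If $\mu/K\le\theta\varphi/8$, there is $R\ge M/\theta$, depending only on $M,\varepsilon,v,\gamma$, such that*
$$\operatorname{tail}(R)\le C\varepsilon^2+C\langle\min(|y|,2R)\rangle+o(1).$$

*Proof.* Let $\mathcal H=\emptyset$ in (a) and $\mathcal H=\mathcal G$ in (b). Let $\beta w$ be the number of probes outside $\mathcal H$, and let $X$ be the set of their cells. Put $Z=S-\sum_{i\in\mathcal H}Q_ia_i$.

Fix a scale $r\ge C$, with $r\ge M/\theta$ in (b). Let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'(u)=[u/r^3]_1$. Define
$$V=\sum_{\iota\notin X}\psi(Z_\iota)+\sum_{\iota\in X}|S_\iota|,\qquad H=\frac1w\sum_{\iota\notin X}|\psi'(S_\iota)|.$$
We have $|\psi'(Z_\iota)-\psi'(S_\iota)|\le r^{-2}$, and each summand of $V$ is within $2r^3$ of $|S_\iota|$. Background items and probes in $\mathcal H$ have $|g|\le2r$. For their steps, Lemma A.1 gives
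$$|z|>r^4\quad\Longrightarrow\quad\Delta V\le-\theta|z|+2vr+4vr^3\le-\theta|z|/2.\tag{6}$$

*Background steps.* Define
$$Y=\sum_{j:\,\iota_j\notin X}\psi'(S_{\iota_j})\big(s_j(i)g-\theta[\kappa_j(S_{\iota_j})]_r\big)+\sum_{j:\,\iota_j\in X}\big(2+|[\kappa_j(0)]_r|\big),$$
and let $Y=0$ on other steps. Then $|Y|\le Cr$.

If $|z|\le r$, we have $\Delta V\le Y+C/r$. Outside $X$ this is a second-order expansion of $\psi$. Inside $X$ it holds because (5) is 1-Lipschitz. If $r<|z|\le r^4$, we have $|\Delta V|+|Y|\le C|z|$. Combining these cases with (6),
$$\Delta V\le Y+\frac Cr+C|z|\mathbf 1\{r<|z|\le r^4\}-\frac\theta3|z|\mathbf 1\{|z|>r^4\}.$$

The terms of $Y$ containing $g$ have conditional mean at most $v\delta$. For the other terms, Lemma A.2 lets us use a fresh item. By Lemma A.3, on all but an $o(1)$ fraction of steps,
$$\psi'(u)\,\mathbb E[\kappa_j(u)]_r\ge\varphi\big(|\psi'(u)|-r^{-3}\big)\quad\text{for all }u.$$
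By independence, the second sum in $Y$ has fresh expectation at most $v\beta(2+\mathbb E|[z]_r|)$. Lemmas A.2 and A.1 bound its time average by $C\beta+o(1)$. Hence
$$\langle Y\rangle\le-\frac{\theta\varphi}2\langle H\rangle+C\beta+\frac Cr+o(1).$$

*Probes in $\mathcal H$.* Here $Z$ changes by $(g'-\theta y)a_i$, where $g'=g-M\mathbf 1\{\xi=M\}$ and $|g'|\le2\mu$. Expand $\psi$ to second order for $g'$, and use its Lipschitz bound for $\theta y$. If $|z|\le r^4$, then $|y|\le2r^4$; otherwise (6) applies. In both cases,
$$\Delta V\le2\mu\sum_j|\psi'(S_{\iota_j})|+\frac Cr+v\min(|y|,2r^4)-\frac\theta2|z|\mathbf 1\{|z|>r^4\}.$$
The first term contributes at most $(2\mu/K)H\le\theta\varphi H/4$ in conditional expectation.

*Other probes.* All their cells lie in $X$, so $\Delta V\le-\theta|z|+v|g|$. The last term contributes at most $3v\beta\mu/K\le C\beta$ in conditional expectation.

*Summation.* Since $V\ge0$ and $V_0=0$, the three cases give
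$$\langle|z|\mathbf 1\{|z|>r^4\}\rangle+\langle H\rangle\le C\Big(\langle|z|\mathbf 1\{r<|z|\le r^4\}\rangle+\frac1r+\beta+\Gamma(r^4)\Big)+o(1).$$
Here $\Gamma=0$ in (a), and $\Gamma(R)=\langle\min(|y|,2R)\rangle$ in (b). Only bounded terms were replaced by conditional expectations.

Average this inequality over $r=J^{4^l}$ for $l=0,\dots,J-1$, and put $R=J^{4^J}$. The intervals $(r,r^4]$ are disjoint, so Lemma A.1 bounds their total mass. Also $N_R\le H+v\beta$ at every scale. Therefore
$$\operatorname{tail}(R)\le C\big(1/J+\beta+\Gamma(R)\big)+o(1).$$
For (a), use $\beta\le2\varepsilon$ and take $J$ large in terms of $\alpha$. For (b), use $\beta\le16v\varepsilon^2$ and take $J\ge\max(C,\varepsilon^{-2},M/\theta)$. ∎

**Lemma A.5 (Only large gradients are remembered).** *With the parameters (2), every fixed $R\ge1$ satisfies $\langle\min(|y|,2R)\rangle\le C\varepsilon\lambda^2+o(1)$.*

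*Proof.* For $i\in\mathcal G$, a row $j$ and $\sigma=\pm1$, let $u_{j,\sigma}=\sigma s_j(i)S_{j,h_j(i)}$. We attach to $i$ a *debt* $D$ and $2v$ *queues* $W_{j,\sigma}$, all initially zero.

Suppose a background item hits the row-$j$ cell of $i$. By (5), $u_{j,\sigma}$ is updated by $u\mapsto u-\theta\tilde\kappa(u)+\tilde g$. Here $\tilde\kappa(u)=s\kappa_j(su)$ with $s=\sigma s_j(i)$, and $\tilde g=s\,s_j(i_t)g$. We set
$$W_{j,\sigma}\leftarrow\big(W_{j,\sigma}-\theta[\tilde\kappa(1)]_{R_1}+\tilde g\big)_+$$
and add to $D$ the *shock*
$$(|\kappa_j(0)|-R_1)_++\min(Q_i,U_j-L_j).\tag{7}$$
When $i$ itself is visited, we multiply $D$ by $\gamma$ and add $2\mu$ to each queue.

*An invariant.* We claim that, for each $\sigma$, at least $k$ rows satisfy
$$u_{j,\sigma}-\sigma Q_i\le1+D+W_{j,\sigma}.\tag{8}$$
This holds initially.

At a background hit, put $B=\sigma Q_i+1+D+W_{j,\sigma}\ge1-Q_i$. If row $j$ satisfied (8), monotonicity bounds its new value by $B-\theta\tilde\kappa(B)+\tilde g$. Furthermore,
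$$\tilde\kappa(B)\ge\tilde\kappa(1)-\min(Q_i,U_j-L_j).$$
If $|\tilde\kappa(1)|>R_1\ge1$, then $\tilde\kappa(1)=\tilde\kappa(0)$. Hence $\tilde\kappa(B)$ is at least $[\tilde\kappa(1)]_{R_1}$ minus the shock, and row $j$ still satisfies (8).

At a visit, the left sides of (8) have median $\sigma y$. Each changes by $-\theta\sigma y$, plus a term of magnitude at most $2\mu$ that the queues absorb. If $\sigma y\ge D$, the first change lowers every value by at least $\theta D$, so the same rows work. If $\sigma y<D$, it leaves the $k$ smallest values at most $\gamma\sigma y\le\gamma D$, so those rows work.

This proves the invariant. Taking medians, at every visit we have
$$|y|\le1+D+\sum_{j,\sigma}W_{j,\sigma}.$$
The constant 1 contributes at most $2\varepsilon/K+o(1)\le2\varepsilon\lambda^2+o(1)$ to the time average. We bound the other terms in turn.

*The queues.* Let $\bar W=w^{-1}\sum\min(W,2R)$, summed over all of the at most $4v\varepsilon w$ queues. Consider the potential $\sum\int_0^W\min(u,2R)\,du$. Its increments are bounded, and each summand has a 1-Lipschitz derivative. By Lemmas A.2 and A.3, its average drift is at most
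$$-\frac{\theta\varphi}2\langle\bar W\rangle+C\varepsilon R_1^2+2\lambda\langle\bar W\rangle+C\varepsilon\lambda\mu+o(1).$$
The first two terms come from background hits, and the next two from visits. Since $R_1^2=\lambda\mu$ and $\lambda\le\theta\varphi/8$, we get $\langle\bar W\rangle\le C\varepsilon\lambda\mu+o(1)$. The capped queues therefore contribute $\langle\bar W\rangle/K+o(1)\le C\varepsilon\lambda^2+o(1)$.

*Very large shocks.* Fix $R'\ge R_1$. Split $D=D'+D''$, where $D''$ collects the part $(|\kappa_j(0)|-R')_+$ of each shock. The square root of this part is at most $|z|/\sqrt{R'}$. Each visit multiplies $\sqrt{D''}$ by $\sqrt\gamma$, so Lemma A.1 gives
$$\langle I\min(D'',2R)\rangle\le\sqrt{2R}\,\langle I\sqrt{D''}\rangle\le C\sqrt{R/R'}+o(1).$$
Choose $R'$ to make the first term on the right at most $\varepsilon\lambda^2$.

*The remaining shocks.* The sum of $D'$ over visits is at most $1/\theta$ times the sum of its shocks. These shocks are bounded, so we may compute with a fresh item.

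By independence and $|\kappa_j(0)|\le|z|$, what remains of the first term in (7) contributes at most
$$C\varepsilon\operatorname{tail}(R_1)+o(1)\le C\varepsilon\lambda^2+o(1).$$

If the sampled item's other cells all have magnitude below $\tau$, the second term in (7) is at most $\min(Q_i,2\tau)\le\sqrt{2\tau Q_i}$. It is always at most $Q_i$. With $\bar Q=\sum_{i\in\mathcal G}Q_i$, its expected total in one step is therefore at most
$$\frac vw\sum_{i\in\mathcal G}\sqrt{2\tau Q_i}+\frac vwN_\tau\bar Q+o(1).\tag{9}$$

A visit changes $\sqrt{Q_i}$ by at most $-(1-\sqrt\gamma)\sqrt{Q_i}+p\sqrt M$ in expectation. Hence the first term of (9) has time average at most $C\varepsilon\mu\sqrt{\tau/M}+o(1)=C\varepsilon\lambda^2+o(1)$.

For the second term, let $q=|\mathcal G|pM/\theta\le C\varepsilon w\mu$. The drift of $(\bar Q-q)^2$ is at most
$$\frac{|\mathcal G|M^2-2\theta(\bar Q-q)^2}{Kw}.$$
Thus $\langle|\bar Q-q|\rangle/w=o(1)$. Since $N_\tau\le v$, the second term of (9) has time average at most
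$$C\varepsilon\mu\operatorname{tail}(\tau)+o(1)\le C\varepsilon^2\mu+o(1)=C\varepsilon\lambda^2+o(1).$$
Adding the contributions proves the lemma. ∎

## B Appendix: Convergence and General Sketches

### Proof of Theorem 5.2

In case (a), join each item to its cells. The expected number of cycles in this bipartite graph is at most
$$\sum_{l\ge2}n^l(vw)^lw^{-2l}\le2(vn/w)^2.$$
Suppose the graph is a forest, and let $u\ne0$. Keep the items in the support of $u$ and the cells shared by at least two of them. The resulting forest has a vertex of degree at most one, which must be an item $i$. This item has at least $v-1$ unshared cells, so its query on $Au$ returns $u_i\ne0$.

Thus $A$ is injective, and every nonzero state in its range has an item with a nonzero query. The latter property also holds in case (b), where the vector of queries is $A^\top S/v$.

Use the $\ell_1$ norm in (a) and the $\ell_2$ norm in (b). The map $S\mapsto S-\theta za_i$ never increases this norm, and decreases it when $z\ne0$. In (a), this is Lemma A.1. In (b), the squared norm falls by $v\theta(2-\theta)z^2$.

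By homogeneity and compactness, this random map shrinks the expected squared norm by a fixed factor on the range of $A$. Since $g_t$ is bounded, Minkowski's inequality bounds $\mathbb E\|S_t\|^2$ uniformly in $t$ and $\eta$.

Let $\Pi=\operatorname{diag}(\pi)$ and $F(x)=\sum_if_i(x_i)$, so that $\nabla f=\Pi\nabla F$. Let $N$ be a left inverse of $A$ in (a), and let $N=\Pi A^\top(A\Pi A^\top)^+$ in (b). Define $\tilde x_t=x_t-(\eta\gamma/\theta)NS_t$. The query terms cancel in the expected increment of $\tilde x_t$, because $NA=I$ in (a) and $NA\Pi A^\top=\Pi A^\top$ in (b). Hence
$$\mathbb E_t[\tilde x_{t+1}-\tilde x_t]=-\eta\Big(\Pi+\frac\gamma\theta NA\Pi\Big)\nabla F(x_t).$$

In both cases, $NA\Pi$ is symmetric and positive semidefinite. Both $\tilde x_t-x_t$ and $\tilde x_{t+1}-\tilde x_t$ have mean square $O(\eta^2)$. Since $\nabla F$ is bounded and Lipschitz and $\Pi\succeq\Pi^2$,
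$$\mathbb EF(\tilde x_{t+1})\le\mathbb EF(\tilde x_t)-\eta\,\mathbb E\|\nabla f(x_t)\|^2+O(\eta^2).$$
Summing over $t$ proves the theorem. ∎

### Proof of Theorem 5.3

Let $P$ be the orthogonal projection onto the row space of $A$. Note that $4\theta+\gamma^2=(2-\gamma)^2$.

(a) Since $\operatorname{tr}P\le m$, some $i$ has $\ell=\|Pe_i\|^2\le m/n$. Put
$$u=Pe_i-\frac\gamma{2\theta}(I-P)e_i,\qquad f(x)=\tfrac12(u^\top x)^2.$$
Then $Au=Ae_i$, and
$$\theta\|u\|^2+\gamma u_i=\ell-\frac{\gamma^2(1-\ell)}{4\theta}<0.$$
Let $Y_t=u^\top x_t$. By induction and exactness, $S_t=q_tAe_i$, where $q_0=0$ and
$$\begin{pmatrix}Y_{t+1}\\q_{t+1}\end{pmatrix}=\begin{pmatrix}1-\eta\|u\|^2&-\eta\gamma u_i\\1&\gamma\end{pmatrix}\begin{pmatrix}Y_t\\q_t\end{pmatrix}.$$

The characteristic polynomial takes the value $\eta(\theta\|u\|^2+\gamma u_i)<0$ at 1, so there is a real eigenvalue above 1. Its left eigenvector has a nonzero first entry, because the lower-left entry of the matrix is nonzero. Thus $(Y_t,q_t)$ is unbounded whenever $Y_0\ne0$. If $Y_t$ were bounded, $q_t$ would be bounded too. Hence $f(x_t)$ is unbounded.

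(b) Take as rows of $A$ the normalized sine and cosine vectors on $\mathbb Z_n$ with frequencies $1,\dots,\lfloor m/2\rfloor$. Add the normalized constant vector if $m$ is odd. The rows are orthonormal, and every column has squared norm $\ell=m/n$.

No two columns are parallel. Frequency 1 allows only the multiplier $-1$ between distinct columns, and the constant row or frequency 2 excludes it. We may therefore define $\mathcal D(sAe_i)=se_i$, and $\mathcal D(S)=A^\top S$ for all other $S$.

This decoder is homogeneous. For every vector $p$, it satisfies $\mathcal D(Ap)=Pp+q$ with $q\in\ker A$ and $\|q\|\le\sqrt{(1-\ell)/\ell}\,\|Pp\|$. Therefore
$$p^\top\big(\theta p+\gamma\mathcal D(Ap)\big)\ge\|Pp\|^2+\theta\|(I-P)p\|^2-\gamma\sqrt{\tfrac{1-\ell}{\ell}}\,\|Pp\|\,\|(I-P)p\|\ge c\|p\|^2.$$
The last inequality holds because $\gamma^2(1-\ell)<4\theta\ell$. Constants now depend on $\gamma$ and $\ell$.

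Write $g_t=\nabla f(x_t)$. Since $A\mathcal D(S)=S$, we have $S_t=Ap_t/\theta$, where $p_0=0$ and $p_{t+1}=\gamma p_t+\theta g_t$. Put $r_t=g_t-p_t$ and $d_t=g_t+\gamma\mathcal D(S_t)$. The last display and Young's inequality give
$$g_t^\top d_t\ge c\|g_t\|^2-C\|r_t\|^2,\qquad\|d_t\|^2\le C\big(\|g_t\|^2+\|r_t\|^2\big).$$

Also $r_{t+1}=\gamma r_t+g_{t+1}-g_t$ and $\|g_{t+1}-g_t\|\le\eta L\|d_t\|$. For small $\eta L$, it follows that
$$\sum_{t<T}\|r_t\|^2\le C\|g_0\|^2+C\eta^2L^2\sum_{t<T}\|g_t\|^2.$$
Summing $f(x_{t+1})\le f(x_t)-\eta g_t^\top d_t+L\eta^2\|d_t\|^2/2$ now yields, for small $\eta L$ and every $T$,
$$c\eta\sum_{t<T}\|g_t\|^2\le f(x_0)-\inf f+C\eta\|g_0\|^2 .\qquad∎$$
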